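# A Short Proof of Exact Minimax Optimality in Locally Differentially Private Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Asoodeh and Lee determined the minimax $f$-divergence of sampling under local differential privacy, and showed that one clipping mechanism attains it for every $f$. We give a short proof of their full result, covering finite, continuous and general sample spaces and the range of the normalizing constant. The converse comes from summing the privacy inequality over set differences $A_i\setminus A_j$. The normalizing constant is located by comparison with one affine function of the input density. A single chord of $f$ then gives both the upper and the lower bound.

## I. Introduction

Local differential privacy (LDP) protects a client's data from the party that collects it. In *private sampling*, introduced by Husain et al. [2], the client's data is a probability distribution $P$. The client releases one sample, whose law should be close to $P$ and yet reveal little about $P$.

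Park, Asoodeh and Lee [1] found the exact privacy-utility trade-off of this task. Their theorem is easy to state, but its proof has three long components:

1. a case analysis showing that the mechanism can be normalized;
2. a projection theorem for $f$-divergences;
3. an inductive construction that rearranges overlapping sets into families of disjoint sets.

Later work avoids the second component by relying on the first [3], and gives other converses under restrictions on the parameters [4], [5].

This paper proves the theorem with none of the three components and no added hypothesis. The contributions are the following.

- **The converse is one double sum.** We apply the privacy constraint to $A_i\setminus A_j$ and add over all pairs $(i,j)$. Overlaps between the sets need no separate treatment.
- **Normalization is one pointwise comparison.** An explicit probability density lies between the clipped functions at the two ends of the claimed range.
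- **One chord gives both bounds.** A convex function lies below a chord between its endpoints and above the extended chord elsewhere. The first fact gives achievability, and the second gives the converse in the same closed form.

Apart from elementary analysis, the only result we quote is the data processing inequality for a partition into two sets. Appendices A and B contain the complete proof.

## II. Problem Formulation

### A. Notations and preliminaries

**Notations.** All sets and densities are measurable. We write $\mathcal P(\mathcal X)$ for the probability measures on $\mathcal X$ and $[k]$ for $\{1,\dots,k\}$. The point of $[y,z]$ nearest to $s$ is $\operatorname{clip}(s;y,z)$.

**$f$-divergence.** Throughout, $f:(0,\infty)\to\mathbb R$ is convex and $f(1)=0$. If $P,Q$ have densities $p,q$ with respect to a measure $\nu$, then
$$D_f(P\|Q)=\int q\,f(p/q)\,d\nu .$$
The conventions are $f(0)=\lim_{s\downarrow0}f(s)$, $0f(0/0)=0$, and $0f(p/0)=\lim_{q\downarrow0}qf(p/q)$ for $p>0$. The limits may be $+\infty$.

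For $0\le s_1<1<s_2$, put
$$C_f(s_1,s_2)=\frac{1-s_1}{s_2-s_1}f(s_2)+\frac{s_2-1}{s_2-s_1}f(s_1).$$
This is the height at $1$ of the chord of $f$ over $[s_1,s_2]$.

### B. System model

Fix a class $\tilde{\mathcal P}\subset\mathcal P(\mathcal X)$ of inputs and a number $\epsilon>0$. A *mechanism* is any map $\mathbf Q:\tilde{\mathcal P}\to\mathcal P(\mathcal X)$. It is *$\epsilon$-LDP* if
$$\mathbf Q(P)(A)\le e^\epsilon\,\mathbf Q(P')(A)\qquad\text{for all }P,P'\in\tilde{\mathcal P}\text{ and }A\subset\mathcal X .$$
Its risk is $R_f(\mathbf Q)=\sup_{P\in\tilde{\mathcal P}}D_f(P\|\mathbf Q(P))$. The minimax risk $\mathcal R(\mathcal X,\tilde{\mathcal P},\epsilon,f)$ is the infimum of $R_f$ over $\epsilon$-LDP mechanisms. An $\epsilon$-LDP mechanism attaining it is *optimal*.

### C. Related work

The theorems and the mechanism below are those of [1], and clipping goes back to [2]. We also take from [1] the two-level hard inputs, their reduction by data processing, and the idea of arranging sets cyclically. Our comparison density is that of the mixture mechanism of [1], which serves there as a benchmark for the risk. The upper chord bound is [7, Theorem 2.1].

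The closest later work is by Asoodeh [3, Section 3]. It quotes the range of the normalizing constant from [1], notes that this range bounds the likelihood ratio of the clipping mechanism, and applies the chord bound. Appendix B.2 takes the same step, and we do not claim it as new. The proof of [3, Theorem 3.2] also obtains the finite-space converse by summing over pairs of point masses. Our double sum reduces to that one when the sets are singletons. Testing on set differences is what makes it work for overlapping sets.

Two papers on weaker privacy notions recover part of the theorem. In terms of the parameter $\alpha\in(0,1)$ defined in (1), Ghoukasian, Lee and Asoodeh [4] assume that $1/\alpha$ is an integer, and Lee, Ghoukasian and Asoodeh [5] assume $\alpha\le1/2$. Both converses use disjoint sets. Takakura, Liew and Hasegawa [6] show that the outputs of any $\epsilon$-LDP mechanism lie in a band around a common measure. Our proof does not need to construct such a measure.

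Finally, the double sum can be read as a density-free form of a familiar principle: a private observation changes the odds of an event by a factor of at most $e^\epsilon$. See, for example, [8, Section 2.3].

## III. Main Results

### A. Optimal private sampling over finite space

**Theorem III.1** ([1, Theorem 3.1]). *For all $k\in\mathbb N$, $\epsilon>0$ and $f$,*
$$\mathcal R([k],\mathcal P([k]),\epsilon,f)=\frac{e^\epsilon}{e^\epsilon+k-1}f\!\left(\frac{e^\epsilon+k-1}{e^\epsilon}\right)+\frac{k-1}{e^\epsilon+k-1}f(0),$$
*where the last term is zero if $k=1$. For each $P$, some $r_P\in[1,(e^\epsilon+k-1)/e^\epsilon]$ makes*
$$\mathbf Q^*(P)(x)=\max\left\{\frac{P(x)}{r_P},\frac1{e^\epsilon+k-1}\right\}$$
*sum to one. This mechanism is $\epsilon$-LDP and optimal for every $f$.*

### B. Optimal private sampling over continuous space

As in [1], assume $0\le c_1<1<c_2$ and $c_2>e^\epsilon c_1$. Define
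$$\alpha=\frac{1-c_1}{c_2-c_1},\qquad b=\frac1{\alpha e^\epsilon+1-\alpha},\qquad r_1=\frac{c_1}{b},\qquad r_2=\frac{c_2}{be^\epsilon}.\tag{1}$$
These definitions give
$$\alpha c_2+(1-\alpha)c_1=1=\alpha be^\epsilon+(1-\alpha)b.\tag{2}$$
So $1$ is the average of $r_2$ and $r_1$ with positive weights $\alpha be^\epsilon$ and $(1-\alpha)b$. Since $c_2>e^\epsilon c_1$ means $r_1<r_2$, we have $0\le r_1<1<r_2$.

For a probability density $h$ on $\mathbb R^n$, let $\tilde{\mathcal P}_{c_1,c_2,h}$ be the class of distributions with a Lebesgue density $\rho$ satisfying $c_1h\le\rho\le c_2h$.

**Theorem III.2** ([1, Theorem 3.3]). *For every $f$,*
$$\mathcal R(\mathbb R^n,\tilde{\mathcal P}_{c_1,c_2,h},\epsilon,f)=C_f(r_1,r_2).$$
*For each input $P$ with density $\rho$, some $r_P\in(r_1,r_2]$ makes $\operatorname{clip}(\rho/r_P;\,bh,\,be^\epsilon h)$ a probability density. The mechanism with this output density is $\epsilon$-LDP and optimal for every $f$.*

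### C. Proof sketch of the theorems

Both theorems are cases of Theorem B.3, where the inputs have densities $p\in[c_1,c_2]$ with respect to a probability measure $\mu$.

**Achievability part.** Let $\ell$ be the increasing affine map of $[c_1,c_2]$ onto $[b,be^\epsilon]$. By (2), $\ell(p)$ is a probability density. It lies between the clipped versions of $p/r_2$ and $p/r_1$, so a normalizing constant lies between $r_1$ and $r_2$. The likelihood ratio of input to output then stays in $[r_1,r_2]$, where $f$ is below its chord.

**Converse part.** Take sets $A_i$ of measure $\alpha$ that cover the space almost evenly. Let $Q_i$ be the output for the input with density $c_2$ on $A_i$ and $c_1$ elsewhere. Summing
$$Q_i(A_i\setminus A_j)\le e^\epsilon Q_j(A_i\setminus A_j)$$
shows that some $Q_i(A_i)$ is at most $\alpha be^\epsilon$, up to an arbitrarily small error. Up to that error, the likelihood ratios of $A_i$ and $A_i^c$ both fall outside $(r_1,r_2)$, where $f$ is above its extended chord.

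## IV. Discussions on the Proof

### A. Comparison with earlier arguments

| Step | Earlier argument | This paper |
|---|---|---|
| Existence and range of $r_P$ | Level-set partitions, two systems of linear inequalities and an equality analysis, with separate cases for $c_1=0$ [1]; quoted in [3] | The pointwise comparison (5) |
| Finding a hard input | Inductive repartition of overlapping sets [1], or disjoint sets for restricted $\alpha$ [4], [5] | The double sum (4), for every $\alpha$ |
| Lower bound after data processing | Convexity and monotonicity of the binary divergence, then algebra to match the upper bound [1] | The chord used for the upper bound |
| Sets in $\mathbb R^n$ | Quantile slabs and a lemma on cyclic unions [1] | One formula |

The gain is mainly in the continuous and general theorems. For finite spaces, only the normalization step differs substantially from [3].

### B. The projection property

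The proof in [1] passes through a pointwise optimality property of the mechanism. Our proof does not use it. Since it is of independent interest, Appendix C proves it in a few lines.

**Proposition IV.1** ([1, Proposition 3.4]). *In the setting of Appendix B, for every input $P$ and every $f$, the distribution $\mathbf Q^*(P)$ minimizes $D_f(P\|Q)$ over probability measures $Q$ with $b\mu\le Q\le be^\epsilon\mu$.*

## V. Conclusion

The exact trade-off for locally private sampling follows from a pointwise comparison, a double sum and a chord. The first two do not involve $f$, which explains why one mechanism is optimal for all $f$-divergences. Appendix D states the limitations of this work.

## Appendix A. Properties of $f$-divergences

The data processing inequality [9] states, in the case we need, that for all probability measures $P,Q$ and every set $A$,
$$D_f(P\|Q)\ge D_f\big(\mathrm{Ber}(P(A))\,\big\|\,\mathrm{Ber}(Q(A))\big).\tag{3}$$

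**Lemma A.1.** *Let $0\le s_1<1<s_2$. Let $P,Q$ have densities $p,q$, and consider $p/q\in[0,\infty]$ on the set where $p+q>0$.*

*(a) If $p/q\in[s_1,s_2]$ throughout, then $D_f(P\|Q)\le C_f(s_1,s_2)$.*

*(b) If $p/q\notin(s_1,s_2)$ throughout, then $D_f(P\|Q)\ge C_f(s_1,s_2)$.*

*Proof.* Suppose $f(s_1)<\infty$, and let $L(s)=a_0+a_1s$ agree with $f$ at $s_1$ and $s_2$. By convexity, $f\le L$ on $[s_1,s_2]$ and $f\ge L$ outside $(s_1,s_2)$. Hence $qf(p/q)$ is at most $a_0q+a_1p$ in case (a), and at least $a_0q+a_1p$ in case (b). Points with $q=0$ are covered by the defining limit. The integral of $a_0q+a_1p$ is $L(1)=C_f(s_1,s_2)$.

If $f(s_1)=\infty$, then $s_1=0$ and (a) is trivial. In case (b), $q\le p/s_2$ wherever $p>0$. Thus $Q(p=0)\ge1-1/s_2>0$, and $D_f(P\|Q)=\infty$. ∎

## Appendix B. Generalized Main Theorem and Proof

### B.1. Statement of the generalized main theorem

Let $\mu$ be a probability measure on any measurable space $\mathcal X$, and keep the constants of Section III-B. Let $\tilde{\mathcal P}$ be the class of distributions with a $\mu$-density $p:\mathcal X\to[c_1,c_2]$. Given such a $p$, put
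$$g_r=\operatorname{clip}(p/r;\,b,\,be^\epsilon)\quad(r>0),\qquad g_0=\lim_{r\downarrow0}g_r .$$
At each point, $g_r$ is continuous and nonincreasing in $r\ge0$.

**Proposition B.1.** *We have $\int g_{r_2}\,d\mu\le1\le\int g_{r_1}\,d\mu$. Moreover, $\int g_{r_P}\,d\mu=1$ for some $r_P\in(r_1,r_2]$.*

The proof is in B.5. Let $\mathbf Q^*(P)$ have $\mu$-density $g_{r_P}$. By monotonicity in $r$, all normalizing values of $r$ give the same distribution. Every output density takes values in $[b,be^\epsilon]$, so $\mathbf Q^*$ is $\epsilon$-LDP.

**Definition B.2** ([1]). For integers $t>u\ge1$, call $A_1,\dots,A_t\subset\mathcal X$ a *$(t,u)$-family* if each $A_i$ has $\mu$-measure $\alpha$ and no point lies in more than $u$ of them. The measure $\mu$ is *$\alpha$-decomposable* if, for every $\delta>0$, it has a $(t,u)$-family with $\alpha\le u/t<\alpha+\delta$.

**Theorem B.3** ([1, Theorem C.4]). *If $\mu$ is $\alpha$-decomposable, then for every $f$,*
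$$\mathcal R(\mathcal X,\tilde{\mathcal P},\epsilon,f)=R_f(\mathbf Q^*)=C_f(r_1,r_2).$$

### B.2. Proof of achievability part

Let $q=g_{r_P}$. We have $r_1<r_P\le r_2$ and $r_1b=c_1\le p\le c_2=r_2be^\epsilon$. Therefore
$$r_1q\le r_1\max\{p/r_P,\,b\}\le p\le r_2\min\{p/r_P,\,be^\epsilon\}\le r_2q .$$
Lemma A.1(a) gives $R_f(\mathbf Q^*)\le C_f(r_1,r_2)$. ∎

### B.3. Proof of converse part

Let $\mathbf Q$ be $\epsilon$-LDP, and let $A_1,\dots,A_t$ be a $(t,u)$-family. Let $P_i$ have density $c_2$ on $A_i$ and $c_1$ on $A_i^c$. By (2), $P_i\in\tilde{\mathcal P}$. Put $Q_i=\mathbf Q(P_i)$ and $\beta=\min_iQ_i(A_i)$.

Each point lies in at most $u$ of the sets and outside at least $t-u$ of them. Hence
$$\sum_j\mathbf 1_{A_i\setminus A_j}\ge(t-u)\mathbf 1_{A_i},\qquad\sum_i\mathbf 1_{A_i\setminus A_j}\le u\,\mathbf 1_{A_j^c}.$$
Integrate the first inequality against $Q_i$ and the second against $Q_j$. Summing, and applying privacy in the middle, we get
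$$t(t-u)\beta\;\le\;\sum_{i,j}Q_i(A_i\setminus A_j)\;\le\;e^\epsilon\sum_{i,j}Q_j(A_i\setminus A_j)\;\le\;e^\epsilon\,tu\,(1-\beta).\tag{4}$$
Thus $\beta\le\theta:=ue^\epsilon/(ue^\epsilon+t-u)$. For an index $i$ with $Q_i(A_i)=\beta$, it follows that
$$\frac{P_i(A_i^c)}{Q_i(A_i^c)}\le s_1:=\frac{(1-\alpha)c_1}{1-\theta},\qquad\frac{P_i(A_i)}{Q_i(A_i)}\ge s_2:=\frac{\alpha c_2}{\theta}.$$

Now take families with $u/t\to\alpha$. Then $\theta\to\alpha be^\epsilon$ and $1-\theta\to(1-\alpha)b$, so $(s_1,s_2)\to(r_1,r_2)$. Eventually $s_1<1<s_2$, and (3) with Lemma A.1(b) gives
$$R_f(\mathbf Q)\ge D_f(P_i\|Q_i)\ge C_f(s_1,s_2).$$
The right side tends to $C_f(r_1,r_2)$, because $f$ is continuous on $(0,\infty)$ and $s_1=r_1=0$ throughout when $c_1=0$. ∎

### B.4. Deduction to main theorems

*Proof of Theorem III.1.* If $k=1$, there is only one distribution, the risk is zero and $r_P=1$. For $k\ge2$, take $\mu$ uniform and $(c_1,c_2)=(0,k)$. Then $\tilde{\mathcal P}=\mathcal P([k])$, $p=kP$, and
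$$\alpha=\frac1k,\qquad b=\frac{k}{e^\epsilon+k-1},\qquad r_1=0,\qquad r_2=\frac{e^\epsilon+k-1}{e^\epsilon}.$$
The singletons form a $(k,1)$-family. Theorem B.3 therefore gives the risk $C_f(0,r_2)$, which is the stated value.

To identify the mechanism, put $m_r(x)=\max\{P(x)/r,\,b/k\}$. Clearly $\sum_xm_1(x)\ge1$. Since $P(x)/r_2\le be^\epsilon/k$, we have $m_{r_2}=g_{r_2}/k$, so $\sum_xm_{r_2}(x)\le1$ by Proposition B.1. By continuity, some $r\in[1,r_2]$ normalizes $m_r$.

Whenever $m_r$ sums to one, each entry is at most $1-(k-1)b/k=be^\epsilon/k$. Hence $m_r=g_r/k$, which is the mass function of $\mathbf Q^*(P)$. ∎

*Proof of Theorem III.2.* Take $d\mu=h\,dx$. Writing $\rho=ph$ identifies the input class and the mechanism with those of B.1, and Proposition B.1 gives the range of $r_P$. It remains to check decomposability.

The distribution function $F$ of the first coordinate under $\mu$ is continuous, so $F(x_1)$ is uniform on $[0,1]$. Thus each set
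$$A_i=\{x:\ (F(x_1)+i/t)\bmod1\in[0,\alpha)\},\qquad i\in[t],$$
has measure $\alpha$. For fixed $x$, the $t$ numbers $(F(x_1)+i/t)\bmod 1$ are spaced $1/t$ apart, so at most $u=\lceil\alpha t\rceil$ of them lie in $[0,\alpha)$. Finally, $\alpha\le u/t<\alpha+1/t$, and $u<t$ for large $t$. ∎

### B.5. Proof of Proposition B.1

Let $\ell$ be the affine function with $\ell(c_1)=b$ and $\ell(c_2)=be^\epsilon$. By (2), $\ell(1)=1$, so $\int\ell(p)\,d\mu=1$.

The affine functions $s-r_1\ell(s)$ and $r_2\ell(s)-s$ are positive at $s=1$, and they vanish at $c_1$ and $c_2$ respectively. Hence $p/r_2\le\ell(p)$ everywhere. Also, at each point with $p>c_1$, we have $p/r>\ell(p)$ for some $r>r_1$. At the remaining points $\ell(p)=b$. Clipping is monotone and fixes $\ell(p)\in[b,be^\epsilon]$, so
$$g_{r_2}\le\ell(p)\le g_{r_1}.\tag{5}$$
Integrating (5) proves the first claim.

Let $E=\{c_1<p<c_2\}$. Outside $E$, the left inequality in (5) is an equality: both sides are $b$ where $p=c_1$, and $be^\epsilon$ where $p=c_2$. So if $\mu(E)=0$, we can take $r_P=r_2$.

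On $E$, the right inequality is strict, because there $\ell(p)<\min\{p/r,\,be^\epsilon\}\le g_r\le g_{r_1}$ for some $r>r_1$. So if $\mu(E)>0$, then $\int g_{r_1}\,d\mu>1\ge\int g_{r_2}\,d\mu$. The map $r\mapsto\int g_r\,d\mu$ is continuous by bounded convergence, and therefore equals $1$ at some $r_P\in(r_1,r_2]$. ∎

## Appendix C. Proof of Proposition IV.1

The argument condenses the Lagrangian proof in [1]. Write $r=r_P$, let $\lambda$ be a subgradient of $f$ at $r$, and put
$$\tilde f(s)=f(s)-f(r)-\lambda(s-r)\ge0 .$$
For every probability density $q$ with values in $[b,be^\epsilon]$,
$$D_f(P\|Q)=\int q\,\tilde f(p/q)\,d\mu+f(r)+\lambda(1-r).$$
It suffices to show that $g_r$ minimizes the integrand at each point.

Where $p>0$, the function $y\mapsto y\tilde f(p/y)$ is convex and nonnegative on $(0,\infty)$, and it vanishes at $p/r$. Its minimum over $[b,be^\epsilon]$ is therefore attained at $\operatorname{clip}(p/r;b,be^\epsilon)=g_r$. Where $p=0$, the function is $y\tilde f(0)$, which is minimized at $b=g_r$. ∎

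## Appendix D. Limitations

This paper reproves known theorems. It treats one sample under pure LDP, and does not cover the extensions in [3]–[5] to several samples or weaker privacy notions. The comparison with those three papers rests on their statements, their own accounts of their methods, and the proof of [3, Theorem 3.2]. We have not examined their other proofs, including the continuous-space proofs in [3].
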